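\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{conjecture}{Conjecture}[section]
\newcommand{\RR}{\mathbb R}\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F}\newcommand{\GG}{\mathbb G}
\newcommand{\cX}{\mathcal X}\newcommand{\cS}{\mathcal S}\newcommand{\cE}{\mathcal E}
\newcommand{\cY}{\mathcal Y}\newcommand{\cD}{\mathcal D}\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}\newcommand{\cZ}{\mathcal Z}\newcommand{\cG}{\mathcal G}
\newcommand{\Ab}{\mathbf A}\newcommand{\Bb}{\mathbf B}\newcommand{\Hb}{\mathbf H}
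\newcommand{\Ib}{\mathbf I}\newcommand{\Mb}{\mathbf M}\newcommand{\Zb}{\mathbf Z}
\newcommand{\Wb}{\mathbf W}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\pca}{\operatorname{PCA}}
\newcommand{\nsp}[1]{\|#1\|_{\rm sp}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Oracle Inference for Matrix Factor Models with Over-estimated Factor Numbers, and Its Computational Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Over-estimating the factor numbers is the usual safeguard when factors may be too weak to count. We study what it delivers for a regression coefficient when the outcome and the regressor are $p_1\times p_2\times T$ arrays with matrix factor structures. The factors may have any strength, and only fixed upper bounds on their numbers are known. We assume that the errors are sub-Gaussian arrays with otherwise unrestricted dependence, that the regressor has a non-degenerate idiosyncratic part, and that the largest dimension is $o(\sqrt N)$, where $N=p_1p_2T$. We construct an iterative least squares estimator that uses $N^{O(1/\delta^2)}$ operations and comes within $\delta N^{-1/2}$ of the oracle estimator that observes the common components. Any super-polynomial budget therefore reproduces the oracle's inference. With independent standard Gaussian errors, a uniformly valid interval of $1+\epsilon$ times the oracle length takes $N^{O(1/\epsilon)}$ operations. Conversely, any procedure with either guarantee solves tensor PCA at a matching signal strength. Under the conjecture that the known trade-off between time and signal strength in tensor PCA is optimal, and for equal dimensions, both exponents are optimal up to constants and no polynomial-time method attains the oracle length. For estimators that are polynomials in the data we prove an unconditional lower bound. The results extend to tensor time series of any fixed order with all dimensions growing.

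\vspace{1em}
\noindent\textbf{Keywords:} Computational lower bound; Least squares; Matrix factor model; Over-estimation; Weak factors.

\section{Introduction}

Counting the factors is the most fragile step of a factor analysis, so applied researchers often fit more factors than they expect to find. For vector observations this practice is supported by \citet{MW}, \citet{BC}, \citet{FL} and \citet{LTWX}. These results dispense with a consistent count, but they still require the factors to be strong enough. Without such a requirement, \citet{Zhu} obtained the parametric rate for a panel regression coefficient, and \citet{AWZ} obtained confidence intervals that are widened by a bound on the bias.

For matrix observations, \citet{WLC} introduced the model
\begin{equation}\label{MFM}
\mathbf X_t=\mathbf R\mathbf F_t\mathbf C^\top+\mathbf E_t,\qquad t=1,\dots,T,
\end{equation}
with loadings $\mathbf R\in\RR^{p_1\times k_1}$ and $\mathbf C\in\RR^{p_2\times k_2}$. \citet{HZZ} proposed to fit it by iterative least squares, starting from two-directional diversified projections with working numbers $m_i\ge k_i$. Their motivation was that $k_1$ and $k_2$ cannot be estimated reliably when the signal is weak. They proved that the factor space is still recovered if the weights are sufficiently aligned with the loadings, and they left inference in factor-augmented models open. For regressions on multi-way panels, \citet{Fre} proves asymptotic normality with known ranks and consistent proxies for the fixed effects, and conjectures that over-estimating the ranks is harmless.

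We take up the case that motivates over-estimation, in which nothing is known about the strength of the factors. Consider the factor-augmented regression
\begin{equation}\label{reg}
\mathbf Y_t=\beta\mathbf D_t+\mathbf R\mathbf F_t\mathbf C^\top+\mathbf E_t,\qquad
\mathbf D_t=\widetilde{\mathbf R}\widetilde{\mathbf F}_t\widetilde{\mathbf C}^\top+\mathbf V_t .
\end{equation}
An oracle would remove the common components from $\mathbf Y_t$ and $\mathbf D_t$ and run least squares on what remains. Can one compute an estimator that does as well?

Let $N=p_1p_2T$. A strong common component has squared Frobenius norm of order $N$. A component of squared norm $\mu\sqrt N$ that is left in both variables shifts the slope by about $\mu N^{-1/2}$, which is the order of its standard error. When the dimensions are comparable, an exhaustive search can remove far weaker components. However, $\sqrt N$ is also the scale at which known polynomial-time algorithms stop finding a low-rank component \citep{MR,ZX}. The question thus lies exactly on the computational threshold, and bounds that lose a logarithmic factor cannot decide it.

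Our contributions are as follows. Throughout, the working numbers are fixed, $\beta$ is bounded, the errors are sub-Gaussian arrays, $\mathbf V_t$ is non-degenerate, and the largest dimension is $o(\sqrt N)$.

Firstly, we give an estimator that is within $\delta N^{-1/2}$ of the oracle and takes $N^{O(1/\delta^2)}$ operations. It needs no condition on the factors or the loadings, and the errors may be dependent across rows, columns and time. If the exponent grows, however slowly, the usual $t$-test is valid whenever the oracle's is. With independent standard Gaussian errors, a valid interval of $1+\epsilon$ times the oracle length takes $N^{O(1/\epsilon)}$ operations.

Secondly, we prove converses. Any procedure with one of these guarantees detects a rank-one spike of squared norm $O(\delta)\sqrt N$, respectively $O(\sqrt\epsilon)\sqrt N$, in Gaussian noise. Under Conjecture \ref{conj} on tensor PCA, and for equal dimensions, both exponents are then optimal up to constants. Under the same conjecture, no polynomial-time estimator is uniformly equivalent to the oracle, whatever working numbers it uses. For polynomial estimators we prove a lower bound of the same order without any conjecture.

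Thirdly, we develop two tools. One is a least squares iteration that turns any computable norm dominating the tensor spectral norm into an estimator of the common component. The other is a bound, free of logarithms, for a hierarchy of such norms. It holds for every order and shape, for every level up to the smallest dimension, and for dependent errors.

The second tool is closest to \citet{KX}. They removed the logarithm from the trade-off of \citet{WEM} for symmetric tensors with independent entries, at levels up to a small power of the dimension; see also \citet{Li}. Our construction and proof are different. The norm combines symmetric extensions with partial transposition as in \citet{DPS}. Related random matrices appear in \citet{Aub}, \citet{Lan} and \citet{Has}. The comparison of operator moments with scalar Wishart moments follows an idea of \citet{HT} and \citet{Buc}. Semidefinite relaxations of tensor norms were used for estimation by \citet{HSS}, \citet{BM} and \citet{FR}.

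Section 2 treats the estimation of common components. Section 3 treats inference, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the supplementary materials.

We use the following notation. Arrays lie in $\RR^{p_1\times\dots\times p_K}$, where $K\ge3$ is fixed and $p_K=T$. Matrix time series are the case $K=3$. Write $N=\prod_ip_i$, and let $p_{\min}\ge2$ and $p_{\max}$ be the extreme dimensions. The Euclidean inner product and norm of arrays are $\ip\cdot\cdot$ and $\|\cdot\|_F$, and $\|\cdot\|_2$ is the spectral norm of a matrix. For $m=(m_1,\dots,m_{K-1})$ with $m_i\ge1$, let $\FF(m)$ be the set of arrays whose mode-$i$ unfolding has rank at most $m_i$ for each $i<K$. For $K=3$ these are the arrays $(\mathbf R\mathbf F_t\mathbf C^\top)_{t\le T}$ with $k_i\le m_i$. Note that $\FF(m)+\FF(m')\subset\FF(m+m')$. The constant $C$ may change from line to line. It never depends on the dimensions or on the level $\ell$. Time is counted in arithmetic operations.

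\section{Estimation of Common Components of Arbitrary Strength}

In this section we observe $\cX=\cS+\cE$ with $\cS\in\FF(m)$, and we estimate $\cS$.

\subsection{The iterative least squares procedure}

Define the spectral norm of an array by
\[
\nsp{\cZ}=\max_{\|w_1\|=\dots=\|w_K\|=1}\ip{\cZ}{w_1\otimes\dots\otimes w_K}.
\]
For $K=3$ its square is $\max_{w_1,w_2}\sum_t(w_1^\top\Zb_tw_2)^2$. It is therefore small when \emph{every} two-directional projection diversifies $\cZ$ away. Computing it is NP-hard \citep{HL}, so we allow a substitute. Call a norm $\tn\cdot$ \emph{admissible} if $\nsp\cZ\le\tn\cZ\le\|\cZ\|_F$ for all $\cZ$.

Let $\pca_m(\cZ)\in\FF(m)$ be obtained by projecting each mode $i<K$ of $\cZ$ on the $m_i$ leading left singular vectors of the mode-$i$ unfolding of $\cZ$. Put
\[
r=\prod_{i<K}(2m_i),\qquad c_*=\frac1{40Kr},\qquad J=\lceil\log_2(KN)\rceil .
\]
The procedure alternates between fitting the errors and fitting the common component.

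\medskip
\noindent\textbf{Algorithm 1.} \emph{Input:} $\cX$, the working numbers $m$, and an admissible norm.
\begin{enumerate}
\item Set $\cS^{(0)}=\pca_m(\cX)$. For each iterate write $\theta_s=\tn{\cX-\cS^{(s)}}$.
\item For $s=0,\dots,J-1$, compute
\[
\cE^{(s)}=\mathop{\arg\min}_{\tn\cZ\le c_*\theta_s}\|\cX-\cS^{(s)}-\cZ\|_F^2,\qquad
\cS^{(s+1)}=\pca_m(\cX-\cE^{(s)}).
\]
\item Output an iterate $\cS^{(s)}$, $0\le s\le J$, with the smallest $\theta_s$. Denote it by $\hat\cS_m(\cX)$.
\end{enumerate}

The algorithm does not use the noise level. Re-centring a crude convex fit to obtain a fast rate is in the spirit of restart schemes in optimization \citep{JN}.

\subsection{A hierarchy of computable norms}

Fix an integer level $1\le\ell\le p_{\min}$. Let $\mathbb S_\ell(d)$ be the Euclidean space with orthonormal basis $e_\nu$, where $\nu$ ranges over the multi-indices in $\{0,1,\dots\}^d$ of total degree $\ell$. For $k\le d$ define $a_k:\mathbb S_\ell(d)\to\mathbb S_{\ell-1}(d)$ by $a_ke_\nu=(\nu_k/\ell)^{1/2}e_{\nu-1_k}$, where $1_k$ is the $k$-th unit multi-index. For a unit vector $w\in\RR^d$, the vector $\phi_\ell(w)=\sum_\nu\binom\ell\nu^{1/2}w^\nu e_\nu$ has unit length. Direct calculation gives
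\begin{equation}\label{ccr}
\sum_ka_k^\top a_k=\Ib,\qquad \sum_ka_ka_k^\top=\frac{d+\ell-1}{\ell}\,\Ib,\qquad a_k\phi_\ell(w)=w_k\phi_{\ell-1}(w).
\end{equation}

For this construction only, relabel the modes so that their dimensions are $d_1\le\dots\le d_K$. Split the first $K-2$ modes alternately into $B=\{K-2,K-4,\dots\}$ and $A=\{K-3,K-5,\dots\}$. For index tuples $j=(j_i)_{i\in A}$ and $k=(k_i)_{i\in B}$, put $\Ab_j=\bigotimes_{i\in A}a_{j_i}$ and $\Bb_k=\bigotimes_{i\in B}a_{k_i}$. The factor for mode $i$ acts on $\mathbb S_\ell(d_i)$, and an empty product is $1$. Let $\Zb_{jk}$ be the corresponding $d_{K-1}\times d_K$ slice of a real or complex array $\cZ$. Define the Hermitian matrix
\begin{equation}\label{H}
\Hb(\cZ)=\sum_{j,k,j',k'}\Zb_{jk}\Zb_{j'k'}^*\otimes\Ab_j^\top\Ab_{j'}\otimes\Bb_{k'}^\top\Bb_k .
\end{equation}
Its order is at most $N^\ell$. The reversed order of $k$ and $k'$ in the last factor is essential.

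\begin{definition}
Call a real symmetric matrix $\rho\succeq0$ with $\tr\rho=1$ \emph{feasible} if $0\le\tr\{\rho\Hb(\cZ)\}\le\|\cZ\|_F^2$ for all real $\cZ$. Set
\[
\|\cZ\|_{(\ell)}^2=\max_{\rho\ \rm feasible}\tr\{\rho\Hb(\cZ)\}.
\]
\end{definition}

The quadratic form $\cZ\mapsto\tr\{\rho\Hb(\cZ)\}$ has an $N\times N$ matrix that is linear in $\rho$. Hence the maximum is a semidefinite program.

\subsection{Theoretical analysis for the estimators of common components}

The first result is deterministic. It requires no eigen-gap and no lower bound on $\cS$.

\begin{theorem}\label{T:alg}
Let $\cX=\cS+\cE$ with $\cS\in\FF(m)$. For every admissible norm and every $\cE$,
\[
\nsp{\hat\cS_m(\cX)-\cS}\le41Kr\,\tn\cE,\qquad \|\hat\cS_m(\cX)-\cS\|_F\le41Kr^{3/2}\,\tn\cE .
\]
\end{theorem}

Call a random array $\cE$ \emph{$\sigma$-sub-Gaussian} if $\EE\exp\ip\cE\cZ\le\exp(\sigma^2\|\cZ\|_F^2/2)$ for all $\cZ$. This covers every linear filter of bounded operator norm applied to independent, centred, uniformly sub-Gaussian innovations. In particular, it covers centred Gaussian errors with absolutely summable covariances, as in Assumption 3.2 of \citet{HZZ}. Neither stationarity nor a separable covariance is needed. Put
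\begin{equation}\label{rate}
\varrho_\ell=\ell^{-(K-2)/2}+\frac{p_{\max}}{\sqrt N}.
\end{equation}

\begin{theorem}\label{T:norm}
Let $1\le\ell\le p_{\min}$. Then $\|\cdot\|_{(\ell)}$ is an admissible norm. With this norm, Algorithm 1 can be implemented in $N^{O(\ell)}$ operations, at the cost of a larger numerical constant in Theorem \ref{T:alg}. If $\cE$ is $\sigma$-sub-Gaussian, then with probability at least $1-2e^{-p_{\max}}$,
\[
\|\cE\|_{(\ell)}^2\le C\sigma^2\sqrt N\varrho_\ell ,
\]
where $C$ depends only on $K$.
\end{theorem}

Together, the two theorems give $\|\hat\cS_m(\cX)-\cS\|_F^2\le Cr^3\sigma^2\{(N/\ell^{K-2})^{1/2}+p_{\max}\}$ on the same event, simultaneously for all $\cS\in\FF(m)$.

\section{Inference in the Factor-augmented Regression}

\subsection{The estimation of the slope}

In array form, model (\ref{reg}) reads
\[
\cY=\beta\cD+\Gamma+\cE,\qquad \cD=\Pi+\cV .
\]
The idiosyncratic part of $\cY$ is $\cU=\beta\cV+\cE$. The oracle estimator is
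\[
\beta^\circ=\ip\cV\cU/\|\cV\|_F^2=\beta+\ip\cV\cE/\|\cV\|_F^2 .
\]
Draw $\zeta$ uniformly from $[-1,1]$, independently of everything else. Run Algorithm 1 twice with the norm $\|\cdot\|_{(\ell)}$, and set
\begin{equation}\label{est}
\hat\cV=\cD-\hat\cS_m(\cD),\qquad \hat\cU=\cY-\hat\cS_{3m}(\cY+\zeta\hat\cV),\qquad
\hat\beta_\ell=\ip{\hat\cV}{\hat\cU}/\|\hat\cV\|_F^2 .
\end{equation}
This is a regression of residuals on residuals, as in \citet{Rob}. The perturbation $\zeta$ is needed only for Theorem \ref{T:length}. There it makes the remaining bias asymptotically independent of the sampling error.

\subsection{Theoretical properties}

Limits are taken along arbitrary sequences of models that satisfy the assumptions with the same constants. The conclusions are in this sense uniform.

\begin{asmp}\label{A1}
For fixed $m$, $b$, $\sigma$ and $c_0>0$:
(1) $\Gamma,\Pi\in\FF(m)$ and $|\beta|\le b$;
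(2) $\cV$ and $\cE$ are $\sigma$-sub-Gaussian;
(3) $\PP(\|\cV\|_F^2\ge c_0N)\to1$;
(4) $p_{\min}\to\infty$.
\end{asmp}

\begin{asmp}\label{A2}
$p_{\max}^2/N\to0$.
\end{asmp}

The arrays $\Gamma$ and $\Pi$ may be random and may depend on the errors. The factors may be strong, weak, absent or non-stationary. For $K=3$, Assumption \ref{A2} says that each dimension is of smaller order than the product of the other two.

\begin{theorem}\label{T:main}
Under Assumption \ref{A1} there is a constant $C_0=C_0(K,m,b,\sigma,c_0)$ such that, for any levels $1\le\ell\le p_{\min}$,
\[
\PP\big(\sqrt N\,|\hat\beta_\ell-\beta^\circ|\le C_0\varrho_\ell\big)\to1 .
\]
Suppose that Assumption \ref{A2} also holds. Then for each $\delta\in(0,1)$, the level $\ell=\lceil(2C_0/\delta)^{2/(K-2)}\rceil$ gives $\PP(\sqrt N|\hat\beta_\ell-\beta^\circ|\le\delta)\to1$ in $N^{O(\delta^{-2/(K-2)})}$ operations.
\end{theorem}

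We next turn to standard errors. Let $\Omega$ be a given positive semidefinite $N\times N$ matrix, and let $\odot$ be the entrywise product. Define
\[
\omega^2=N^{-1}{\rm Vec}(\cV\odot\cE)^\top\Omega\,{\rm Vec}(\cV\odot\cE),\qquad
{\rm se}^\circ=\sqrt N\omega/\|\cV\|_F^2,\qquad t^\circ=(\beta^\circ-\beta)/{\rm se}^\circ .
\]
Suitable choices of $\Omega$ give heteroskedasticity-robust, clustered and Bartlett-kernel standard errors. Put $\hat\cE=\hat\cU-\hat\beta_\ell\hat\cV$. Define $\hat\omega$ like $\omega$, from $\hat\cV$ and $\hat\cE$ with their entries clipped to $[-\log N,\log N]$. Put $\widehat{\rm se}=\sqrt N\hat\omega/\|\hat\cV\|_F^2$. The following assumption says that the oracle's own test is valid. It involves only the errors.

\begin{asmp}\label{A3}
$\|\Omega\|_2=O(\sqrt N/\log^3N)$, $\PP(c_0\le\omega\le1/c_0)\to1$, and $t^\circ$ converges in distribution to the standard normal law.
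\end{asmp}

\begin{theorem}\label{T:t}
Under Assumptions \ref{A1}--\ref{A3} and for $1\le\ell\le p_{\min}$, we have $\widehat{\rm se}/{\rm se}^\circ\to_p1$ and
\[
\big|(\hat\beta_\ell-\beta)/\widehat{\rm se}-t^\circ\big|\le C\ell^{-(K-2)/2}+o_p(1).
\]
In particular, if $\ell\to\infty$ at any rate, then $(\hat\beta_\ell-\beta)/\widehat{\rm se}$ is asymptotically standard normal.
\end{theorem}

At a fixed level, Theorem \ref{T:t} gives a valid interval whose relative excess length is $O(\ell^{-(K-2)/2})$. For Gaussian errors this excess can be squared. Let $\GG$ be the family of models in which $|\beta|\le1$, the arrays $\Gamma,\Pi\in\FF(m)$ are non-random, and all entries of $\cV$ and $\cE$ are independent standard normal. Fix $\alpha\in(0,1)$, and let $z$ be the $1-\alpha/2$ normal quantile. In $\GG$ the oracle interval is $\beta^\circ\pm z/\sqrt N$. Call an estimator $\check\beta$ \emph{$\epsilon$-efficient} if
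\[
\liminf_{N\to\infty}\ \inf_\GG\ \PP\big\{|\check\beta-\beta|\le(1+\epsilon)z/\sqrt N\big\}\ge1-\alpha .
\]

\begin{theorem}\label{T:length}
Let $p_{\min}\to\infty$ and let Assumption \ref{A2} hold. There is $C_1=C_1(K,m,\alpha)$ such that, for each $\epsilon\in(0,1)$, the estimator $\hat\beta_\ell$ with $\ell=\lceil(C_1/\epsilon)^{1/(K-2)}\rceil$ is $\epsilon$-efficient. It takes $N^{O(\epsilon^{-1/(K-2)})}$ operations.
\end{theorem}

Under dependent errors, no amount of computation removes the second term of (\ref{rate}).

\begin{proposition}\label{P:id}
Let $p_{\min}\to\infty$. There are two models that satisfy Assumption \ref{A1}, have $\EE(\cV\odot\cE)=0$, and generate the same data, but whose oracle estimators differ by $\{1+o_p(1)\}p_{\max}/N$.
\end{proposition}

\section{Computational Lower Bounds}

We now show that the first term of (\ref{rate}) is tied to tensor PCA. In this section $p_{\min}\to\infty$, and estimators and tests may be randomized.

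\subsection{A reduction from tensor PCA}

Let $\cG$ have independent standard normal entries. Let $u_1,\dots,u_K$ be independent of each other and of $\cG$, with $u_i$ uniform on $\{\pm p_i^{-1/2}\}^{p_i}$. The problem ${\rm TPCA}(\mu)$ is to test
\[
\cZ=\cG\qquad\text{against}\qquad \cZ=(\mu\sqrt N)^{1/2}\,u_1\otimes\dots\otimes u_K+\cG .
\]
The risk of a test is the sum of its two error probabilities.

\begin{theorem}\label{T:red}
For every estimator $\check\beta$ and every fixed $\mu>0$, there is a test for ${\rm TPCA}(\mu)$ that calls $\check\beta$ once, uses $O(N)$ further operations, and has the following properties.

(1) If $\sup_\GG\PP(\sqrt N|\check\beta-\beta^\circ|>\mu/5)\to0$, then its risk tends to zero.

(2) If $\check\beta$ is $\epsilon$-efficient and $\mu\le1$, then its risk is at most $C_\alpha\epsilon/\mu^2+o(1)$, where $C_\alpha$ depends only on $\alpha$.
\end{theorem}

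For equal dimensions and $\mu\le1$, Theorem \ref{T:norm} shows that thresholding $\|\cZ\|_{(\ell)}$ solves ${\rm TPCA}(\mu)$ in $N^{O(\mu^{-2/(K-2)})}$ operations. This is the trade-off conjectured by \citet{WEM} and established for the symmetric model by \citet{KX}. Our hardness hypothesis is that it cannot be improved.

\begin{conjecture}\label{conj}
Let $p_1=\dots=p_K\to\infty$.

(Weak form.) There is no $L$ such that, for every fixed $\mu>0$, some test using $O(N^L)$ operations has vanishing risk for ${\rm TPCA}(\mu)$.

(Strong form.) There is $c>0$ such that, for every sufficiently small fixed $\mu$, no test using $O(N^{c\mu^{-2/(K-2)}})$ operations has risk below $1/2$ for all large $N$.
\end{conjecture}

Both forms are unproved. They concern constant factors in the signal strength, so they are stronger than versions of the tensor PCA conjecture that allow logarithmic slack.

\begin{corollary}\label{C:hard}
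Let $p_1=\dots=p_K\to\infty$.

(1) Under the weak form, no polynomial-time estimator satisfies $\sqrt N(\check\beta-\beta^\circ)\to_p0$ uniformly over $\GG$. Nor does any polynomial-time interval have asymptotic coverage at least $1-\alpha$ and length $\{2z+o_p(1)\}/\sqrt N$, uniformly over $\GG$.

(2) Under the strong form, the exponents $\delta^{-2/(K-2)}$ in Theorem \ref{T:main} and $\epsilon^{-1/(K-2)}$ in Theorem \ref{T:length} are optimal up to constant factors for small $\delta$ and $\epsilon$, already over $\GG$.
\end{corollary}

Part (1) covers estimators based on principal components. It also covers polynomially many iterations and restarts of the algorithm of \citet{HZZ}, with any working numbers.

\subsection{An unconditional bound for polynomial estimators}

Polynomials of bounded degree are a standard model of limited computation \citep{KWB}. For them the lower bound needs no conjecture, and it holds even if the factors are known to be weak. Let $\GG_0\subset\GG$ consist of the models with $\beta=0$ and with $\Gamma=\Pi$ of rank at most one and $\|\Gamma\|_F^2\le\sqrt N$.

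\begin{theorem}\label{T:poly}
Fix $L\ge2$. If $\check\beta$ is a polynomial of degree at most $L$ in the entries of $(\cY,\cD)$, then
\[
\liminf_{N\to\infty}\ \sup_{\GG_0}\ \big\{N\,\EE(\check\beta-\beta^\circ)^2\big\}^{1/2}\ge\tfrac1{12}L^{-(K-2)/2}.
\]
\end{theorem}

\section{Discussion}

Under Assumptions \ref{A1}--\ref{A3}, upper bounds on the factor numbers are enough for oracle inference. Every fixed accuracy can be reached in polynomial time, and the degree of the polynomial grows as the oracle is approached. Under Conjecture \ref{conj} this growth is unavoidable. A strength condition on the factors then plays a computational role, since it is what allows a fast method to match the oracle.

The semidefinite programs are large. Our results concern complexity, and we report no numerical study. We have not treated heavy-tailed errors, or inference with growing working numbers. For general dependent errors, Theorem \ref{T:t} gives relative excess length $\epsilon$ with an exponent of order $\epsilon^{-2/(K-2)}$. We do not know whether the Gaussian exponent $\epsilon^{-1/(K-2)}$ is attainable there.

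\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large Supplementary Materials\end{center}

\section{Proofs of the main theorems}

\subsection{Proof of Theorem \ref{T:alg}}

We first show that
\begin{equation}\label{contract}
\tn\cE\le c_*\theta_s\quad\text{implies}\quad\theta_{s+1}\le\theta_s/3 .
\end{equation}
Let $\Delta=\cS-\cS^{(s)}\in\FF(2m)$. Then $\cX-\cS^{(s)}=\Delta+\cE$, so $\nsp\Delta\le(1+c_*)\theta_s$. The array $\cE^{(s)}$ is the Euclidean projection of $\Delta+\cE$ on a convex set that contains $\cE$. Hence $\ip{\Delta+\cE-\cE^{(s)}}{\cE-\cE^{(s)}}\le0$. By Lemma \ref{L:rank}(1),
\[
\|\cE^{(s)}-\cE\|_F^2\le\ip\Delta{\cE^{(s)}-\cE}\le r\nsp\Delta\nsp{\cE^{(s)}-\cE}\le2rc_*(1+c_*)\theta_s^2 .
\]
Since $\cX-\cE^{(s)}=\cS+(\cE-\cE^{(s)})$, Lemma \ref{L:rank}(2) gives
\[
\|\cS^{(s+1)}-\cS\|_F^2\le4Krc_*(1+c_*)\theta_s^2=(1+c_*)\theta_s^2/10 .
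\]
Now $\theta_{s+1}\le\tn\cE+\|\cS^{(s+1)}-\cS\|_F$ and $c_*\le1/480$, which proves (\ref{contract}).

Each entry of an array is bounded by its spectral norm, so $\|\cZ\|_F\le\sqrt N\tn\cZ$. Lemma \ref{L:rank}(2) therefore gives $\theta_0\le\sqrt{K}\|\cE\|_F\le\sqrt{KN}\tn\cE$. If the premise of (\ref{contract}) holds for all $s<J$, then $\theta_J\le2^{-J}\theta_0\le\tn\cE$. Otherwise $\theta_s<40Kr\tn\cE$ for some $s$. In both cases
\[
\nsp{\hat\cS_m(\cX)-\cS}\le\min_s\theta_s+\tn\cE\le41Kr\tn\cE .
\]
The Frobenius bound follows from Lemma \ref{L:rank}(1). \qed

\subsection{Proof of Theorem \ref{T:norm}}

\emph{Admissibility.} Each feasible $\rho$ defines a seminorm $\tr\{\rho\Hb(\cdot)\}^{1/2}$ that is at most $\|\cdot\|_F$. The same is then true of their maximum. For real unit vectors $w_1,\dots,w_{K-1}$, let
\[
\psi=w_{K-1}\otimes\bigotimes_{i\in A}\phi_\ell(w_i)\otimes\bigotimes_{i\in B}\phi_\ell(w_i).
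\]
By the last identity in (\ref{ccr}), $\psi^\top\Hb(\cZ)\psi$ is the squared length of the vector obtained by contracting $\cZ$ with $w_1,\dots,w_{K-1}$. Thus $\rho=\psi\psi^\top$ is feasible. Maximizing over the $w_i$ gives $\|\cZ\|_{(\ell)}\ge\nsp\cZ$.

\emph{The probability bound.} Let $\cG$ and $\cG'$ be independent standard Gaussian arrays. The real part of $\Hb(\cG+{\rm i}\cG')$ is $\Hb(\cG)+\Hb(\cG')$, and its imaginary part is antisymmetric. For feasible $\rho$ it follows that
\[
\tr\{\rho\Hb(\cG)\}\le\tr\{\rho\Hb(\cG)\}+\tr\{\rho\Hb(\cG')\}=\tr\{\rho\Hb(\cG+{\rm i}\cG')\}\le\|\Hb(\cG+{\rm i}\cG')\|_2 .
\]
Proposition \ref{P:moment} gives $\EE\|\cG\|_{(\ell)}^2\le C\sqrt N\varrho_\ell$. Now apply Lemma \ref{L:tal} with $x^2=p_{\max}$.

\emph{Cost.} The semidefinite program has size $N^{O(\ell)}$. The choice $\rho\propto\Ib$ gives $\tr\{\rho\Hb(\cZ)\}=(p_{\max}/N)\|\cZ\|_F^2$, so the program is strictly feasible with margin $N^{-O(\ell)}$. The unit ball of $\|\cdot\|_{(\ell)}$ lies between the Euclidean balls of radii $1$ and $\sqrt N$. The ellipsoid method \citep{GLS} therefore evaluates the norm, and projects on its balls, to inverse polynomial relative accuracy in $N^{O(\ell)}$ operations.

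This accuracy is enough. Use an upper estimate of $\theta_s$ that is within one percent, and compute $\cE^{(s)}$ with Frobenius error at most $\theta_s/(100\sqrt K)$. The proof of (\ref{contract}) then still yields $\theta_{s+1}\le\theta_s/2$, which is all that was used. \qed

\subsection{Proof of Theorem \ref{T:main}}

Let $\eta^2=\sqrt N\varrho_\ell$. Apply Theorem \ref{T:norm}, and apply Lemma \ref{L:tal} to the Frobenius norm. With probability tending to one,
\[
\|\cV\|_{(\ell)}+\|\cE\|_{(\ell)}\le C\eta,\qquad \|\cV\|_F+\|\cE\|_F\le C\sqrt N,\qquad \|\cV\|_F^2\ge c_0N .
\]
We work on this event, where $|\beta^\circ|\le C$. Put
\[
\Delta_1=\hat\cV-\cV=\Pi-\hat\cS_m(\cD),\qquad \Delta_2=\hat\cU-\cU=\Gamma+\beta\Pi-\hat\cS_{3m}(\cY+\zeta\hat\cV).
\]
Theorem \ref{T:alg} gives $\nsp{\Delta_1}\le C\eta$. Next,
\[
\cY+\zeta\hat\cV=(\Gamma+\beta\Pi+\zeta\Delta_1)+(\cU+\zeta\cV).
\]
The first bracket is a linear combination of $\Gamma$, $\Pi$ and $\hat\cS_m(\cD)$, so it lies in $\FF(3m)$. Theorem \ref{T:alg} is deterministic, so it applies again and gives $\nsp{\Delta_2+\zeta\Delta_1}\le C\eta$. In summary,
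\begin{equation}\label{Delta}
\Delta_1\in\FF(2m),\qquad\Delta_2\in\FF(5m),\qquad \nsp{\Delta_1}+\nsp{\Delta_2}+\nsp\cV+\nsp\cU\le C\eta .
\end{equation}
Expanding the inner products and using Lemma \ref{L:rank}(1), we get
\begin{equation}\label{gram}
|\ip{\hat\cV}{\hat\cU}-\ip\cV\cU|+\big|\|\hat\cV\|_F^2-\|\cV\|_F^2\big|\le C\eta^2 .
\end{equation}
As $\eta^2\le\sqrt N+p_{\max}=o(N)$, eventually $\|\hat\cV\|_F^2\ge c_0N/2$. Finally,
\[
|\hat\beta_\ell-\beta^\circ|=\frac{\big|\ip{\hat\cV}{\hat\cU}-\ip\cV\cU-\beta^\circ(\|\hat\cV\|_F^2-\|\cV\|_F^2)\big|}{\|\hat\cV\|_F^2}\le\frac{C\eta^2}{N}=\frac{C\varrho_\ell}{\sqrt N}.
\]
The second assertion follows from (\ref{rate}) and Theorem \ref{T:norm}. \qed

\subsection{Proof of Theorem \ref{T:t}}

Under Assumption \ref{A2}, (\ref{Delta}) and Lemma \ref{L:rank}(1) give $\|\Delta_1\|_F+\|\Delta_2\|_F=O_p(N^{1/4})$. Assumption \ref{A3} and Theorem \ref{T:main} give $\hat\beta_\ell-\beta=O_p(N^{-1/2})$. Hence
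\[
\|\hat\cE-\cE\|_F=\|\Delta_2-\hat\beta_\ell\Delta_1-(\hat\beta_\ell-\beta)\cV\|_F=O_p(N^{1/4}).
\]
By a union bound, all entries of $\cV$ and $\cE$ lie in $[-\log N,\log N]$ with probability tending to one. Clipping is then a contraction that fixes these entries. The triangle inequality for the seminorm defined by $\Omega$ gives
\[
|\hat\omega-\omega|\le(\|\Omega\|_2/N)^{1/2}\,(\log N)\,\big(\|\Delta_1\|_F+\|\hat\cE-\cE\|_F\big)=O_p\{(\log N)^{-1/2}\}.
\]
Together with (\ref{gram}) this shows $\widehat{\rm se}/{\rm se}^\circ\to_p1$. Moreover ${\rm se}^\circ\ge1/(C\sqrt N)$ with probability tending to one. The claim now follows from Theorem \ref{T:main}. \qed

\subsection{Proof of Theorem \ref{T:length}}

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $\Psi_h(x)=\Phi(h-x)-\Phi(-h-x)$. Take any sequence of models in $\GG$. It satisfies Assumption \ref{A1}. Since $\hat\cU-\beta\hat\cV=\cE+\Delta_2-\beta\Delta_1$,
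\[
\|\hat\cV\|_F(\hat\beta_\ell-\beta)=\xi+Q,\qquad \xi=\frac{\ip{\hat\cV}\cE}{\|\hat\cV\|_F},\qquad Q=\frac{\ip{\hat\cV}{\Delta_2-\beta\Delta_1}}{\|\hat\cV\|_F}.
\]
By (\ref{gram}), $\|\hat\cV\|_F/\sqrt N\to_p1$. By (\ref{Delta}) and Lemma \ref{L:rank}(1), $|Q|\le C\varrho_\ell$ with probability tending to one.

Given $\cD$, the array $\hat\cV$ is fixed. So $\xi$ is standard normal and independent of $(\cD,\cE^\perp)$, where $\cE^\perp=\cE-\xi\hat\cV/\|\hat\cV\|_F$. Also
\[
\cY+\zeta\hat\cV=\beta\cD+\Gamma+\cE^\perp+\zeta'\hat\cV,\qquad \zeta'=\zeta+\xi/\|\hat\cV\|_F .
\]
Thus $Q$ is a function of $(\cD,\cE^\perp,\zeta')$. Given $(\cD,\cE^\perp,\xi)$, the law of $\zeta'$ is within total variation $|\xi|/\|\hat\cV\|_F=o_p(1)$ of the uniform law on $[-1,1]$. The law of $(\xi,Q)$ is therefore within $o(1)$, in total variation, of a product law whose first factor is standard normal.

With $h=(1+\epsilon/2)z$, the coverage probability is consequently at least $\EE\Psi_h(Q)-o(1)$. The function $\Psi_h$ is even and $|\Psi_h''|\le1/2$, so
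\[
\Psi_h(x)\ge\Psi_h(0)-x^2/4\ge1-\alpha+z\varphi(2z)\epsilon-x^2/4 .
\]
Eventually $\varrho_\ell^2\le4\ell^{-(K-2)}\le4\epsilon/C_1$. Choosing $C_1$ large enough completes the proof. \qed

\subsection{Proof of Proposition \ref{P:id}}

Let $\cS$ be the rank-one array with a standard Gaussian vector in the longest mode and constant unit vectors in the other modes. Its entries have variance $v=p_{\max}/N$. Let $\cD=\cS+\cG$ and $\cY=\cS+\cG'$, where $\cG$ and $\cG'$ are standard Gaussian and all three arrays are independent.

The first model has $\beta=0$, $\Gamma=\Pi=\cS$, $\cV=\cG$ and $\cE=\cG'$. The second has $\beta=v/(1+v)$, $\Gamma=\Pi=0$, $\cV=\cD$ and $\cE=\cY-\beta\cD$. In both, the errors are $\sqrt2$-sub-Gaussian and $\EE(\cV\odot\cE)=0$. We have
\[
\ip\cD\cY=\ip\cG{\cG'}+p_{\max}\{1+o_p(1)\},\qquad \|\cD\|_F^2=\|\cG\|_F^2+O_p(p_{\max}),\qquad \ip\cG{\cG'}=O_p(\sqrt N).
\]
So the two oracles, $\ip\cD\cY/\|\cD\|_F^2$ and $\ip\cG{\cG'}/\|\cG\|_F^2$, differ by $v\{1+o_p(1)\}$. \qed

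\subsection{Proofs of Theorem \ref{T:red} and Corollary \ref{C:hard}}

We use Gaussian cloning \citep{BBH}. Given $\cZ$, draw independently a standard Gaussian array $\cG'$ and a uniform $\beta\in[-1,1]$. Put
\[
\cD=(\cZ+\cG')/\sqrt2,\qquad \cY=\beta\cD+(\cZ-\cG')/\sqrt2 .
\]
Given $\beta$ and the $u_i$, this is a model in $\GG$ with $\Gamma=\Pi=\cS$. Under the null, $\cS=0$. Under the alternative, $\cS$ has rank one and $\|\cS\|_F^2=\mu\sqrt N/2$. Let $\beta^P=\ip\cD\cY/\|\cD\|_F^2$ be the pooled least squares estimator. The test rejects when $\sqrt N(\beta^P-\check\beta)>\mu/4$.

Let $\tilde\beta=\ip\cD{\cY-\cS}/\|\cD\|_F^2$. We have $\|\cD\|_F^2/N\to_p1$, and both $\ip\cS\cV$ and $\ip\cS\cE$ are $O_p(N^{1/4})$. Therefore
\[
\sqrt N(\beta^P-\tilde\beta)=\|\cS\|_F^2/\sqrt N+o_p(1),\qquad \sqrt N(\tilde\beta-\beta^\circ)=o_p(1).
\]
Under either hypothesis, the test can err only if $\sqrt N|\check\beta-\tilde\beta|\ge\mu/4-o_p(1)$. This proves (1).

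For (2), condition on $(\cS,\cD,\cY)$ and on the internal randomness of $\check\beta$. The conditional law of $\beta$ is normal with mean $\tilde\beta$ and variance $\|\cD\|_F^{-2}$, truncated to $[-1,1]$. The truncation removes mass $o_p(1)$, because $\beta$ is uniform and $\tilde\beta-\beta=O_p(N^{-1/2})$. With $x=\|\cD\|_F(\check\beta-\tilde\beta)$, the conditional coverage is thus
\[
\Psi_{(1+\epsilon)z}(x)+o_p(1)\le\Psi_z(x)+z\epsilon+o_p(1).
\]
The function $\Psi_z$ is even and strictly decreasing on $(0,\infty)$, and $\Psi_z''(0)<0$. Hence $\Psi_z(x)\le1-\alpha-c_\alpha\min(x^2,1)$ for some $c_\alpha>0$. The unconditional coverage is at least $1-\alpha-o(1)$. Taking expectations of these bounded quantities gives $\EE\min(x^2,1)\le z\epsilon/c_\alpha+o(1)$. By Markov's inequality, each error probability is at most
\[
\PP(|x|>\mu/5)+o(1)\le25z\epsilon/(c_\alpha\mu^2)+o(1).
\]
This proves (2).

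For Corollary \ref{C:hard}(1), an estimator equivalent to the oracle satisfies (1) for every $\mu$. The midpoint of an interval as described is $\epsilon$-efficient for every $\epsilon$, and the test does not depend on $\epsilon$. In either case the risk vanishes for every $\mu\le1$, with a fixed exponent in the running time. Larger $\mu$ reduce to $\mu=1$ by adding Gaussian noise and rescaling. This contradicts the weak form. For Corollary \ref{C:hard}(2), apply the strong form with $\mu=5\delta$ and with $\mu=(3C_\alpha\epsilon)^{1/2}$. \qed

\subsection{Proof of Theorem \ref{T:poly}}

In $\GG_0$ we have
\[
\EE\big(\sqrt N\beta^\circ-\ip\cV\cE/\sqrt N\big)^2=\EE\big(N/\|\cV\|_F^2-2+\|\cV\|_F^2/N\big)=2/(N-2).
\]
So it suffices to bound from below the number $\kappa$ defined by $\kappa^2=\sup_{\GG_0}\EE(\sqrt N\check\beta-\ip\cV\cE/\sqrt N)^2$. Put $\mu=L^{-(K-2)/2}/2$. Let $\EE_0$ refer to $\Gamma=\Pi=0$. Let $\EE_1$ refer to the mixture in which $\Gamma=\Pi=(\mu\sqrt N/2)^{1/2}u_1\otimes\dots\otimes u_K$. The polynomial $f=\ip\cD\cY/\sqrt N-\sqrt N\check\beta$ has degree at most $L$, and
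\[
\EE_0f^2\le\kappa^2,\qquad \EE_1f\ge\mu/2-\kappa .
\]
We use Theorem 2.6 of \citet{KWB}. If a bounded random mean $X$ is added to standard Gaussian noise, and $X'$ is an independent copy of $X$, then every $f$ of degree at most $L$ satisfies
\[
(\EE_1f)^2\le\EE_0f^2\sum_{j=0}^L\EE\ip X{X'}^j/j!.
\]
Here $X=(\Gamma,\Gamma)$, so $\ip X{X'}=\mu\prod_i\sqrt{p_i}\ip{u_i}{u_i'}$. Odd moments vanish. The $2j$-th moment of a normalized Rademacher sum is at most $(2j-1)!!$. Also $\{(2j-1)!!\}^2\le(2j)!$, and $(2j-1)!!\le L^j$ for $2j\le L$. The sum is therefore at most $\sum_j(\mu^2L^{K-2})^j\le4$. Hence $\mu/2-\kappa\le2\kappa$, that is, $\kappa\ge\mu/6$. \qed

\section{Propositions and Lemmas}

\begin{lemma}\label{L:rank}
(1) Let $\Delta\in\FF(m')$ and $r'=\prod_im_i'$. Then $\|\Delta\|_F\le\sqrt{r'}\nsp\Delta$, and $|\ip\Delta\cZ|\le r'\nsp\Delta\nsp\cZ$ for all $\cZ$.

(2) For $\cS\in\FF(m)$ and all $\cZ$, we have $\|\cZ-\pca_m(\cZ)\|_F^2\le(K-1)\|\cZ-\cS\|_F^2$ and $\|\pca_m(\cZ)-\cS\|_F^2\le2K\|\cZ-\cS\|_F^2$.
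\end{lemma}

\begin{proof}
(1) Expand $\Delta$ in orthonormal bases of the column spaces of its first $K-1$ unfoldings. This writes $\Delta$ as a sum of at most $r'$ mutually orthogonal rank-one arrays. Each has Frobenius norm at most $\nsp\Delta$, and both claims follow.

(2) This bound is due to \citet{DDV}. Let $P_i$ be the projection applied in mode $i$. These orthogonal projections commute, so $\|\cZ-\pca_m(\cZ)\|_F^2\le\sum_{i<K}\|\cZ-P_i\cZ\|_F^2$. By the Eckart--Young theorem, each term is at most $\|\cZ-\cS\|_F^2$. The second claim follows from the triangle inequality and $(1+\sqrt{K-1})^2\le2K$.
\end{proof}

\begin{lemma}\label{L:tal}
Let $\cE$ be $\sigma$-sub-Gaussian and $\cG$ standard Gaussian. For every admissible norm and every $x\ge0$, with probability at least $1-2e^{-x^2}$ we have $\tn\cE\le C\sigma(\EE\tn\cG+x)$, where $C$ is universal.
\end{lemma}

\begin{proof}
We use Talagrand's comparison theorem in its tail form; see \citet[Theorem 4.1]{LMPV} or \citet[Section 8.6]{Ver}. For a bounded set $\mathbb B$ containing $0$, it states that with this probability
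\[
\sup_{\cZ\in\mathbb B}\ip\cE\cZ\le C\sigma\Big\{\EE\sup_{\cZ\in\mathbb B}\ip\cG\cZ+x\,{\rm diam}(\mathbb B)\Big\}.
\]
Take for $\mathbb B$ the dual unit ball of $\tn\cdot$. It lies in the Euclidean unit ball because $\tn\cdot\le\|\cdot\|_F$.
\end{proof}

The next inequality is of the type used by \citet{HT} and \citet{Buc}.

\begin{lemma}\label{L:pair}
Let $\Mb^{(1)}_k,\dots,\Mb^{(2q)}_k$ be real matrices of compatible sizes, with $k$ in a finite set. Let $\mathcal P$ be a partition of $\{1,\dots,2q\}$ into pairs $\{s<t\}$. Sum over all $(k_1,\dots,k_{2q})$ with $k_s=k_t$ for each pair. Then
\[
\Big\|\sum\Mb^{(1)}_{k_1}\cdots\Mb^{(2q)}_{k_{2q}}\Big\|_2\le\prod_{\{s<t\}\in\mathcal P}\Big\|\sum_k\Mb_k^{(s)}\Mb_k^{(s)\top}\Big\|_2^{1/2}\Big\|\sum_k\Mb_k^{(t)\top}\Mb_k^{(t)}\Big\|_2^{1/2}.
\]
\end{lemma}

\begin{proof}
Give each pair its own auxiliary space, with orthonormal basis $(e_k)$ and a fixed unit vector $f$. For the pair $\{s<t\}$, put
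\[
\widetilde\Mb^{(s)}=\sum_k\Mb^{(s)}_k\otimes fe_k^\top,\qquad \widetilde\Mb^{(t)}=\sum_k\Mb^{(t)}_k\otimes e_kf^\top,
\]
both acting as the identity on the other auxiliary spaces. The product $\widetilde\Mb^{(1)}\cdots\widetilde\Mb^{(2q)}$ equals the sum on the left, tensored with one copy of $ff^\top$ for each pair. The norms of the $\widetilde\Mb$'s are the factors on the right.
\end{proof}

\begin{proposition}\label{P:moment}
Let $\cZ$ have independent standard complex Gaussian entries, and let $1\le\ell\le p_{\min}$. Then $\EE\|\Hb(\cZ)\|_2\le C\sqrt N\varrho_\ell$, where $C$ depends only on $K$.
\end{proposition}

\begin{proof}
Write $n=d_{K-1}$ and $\tau=d_K$. Put
\[
y_i=\frac{d_i+\ell-1}\ell,\qquad y=y_{K-2},\qquad y_A=\prod_{i\in A}y_i,\qquad y_B=\prod_{i\in B}y_i,\qquad M=(n\tau y_Ay_B)^{1/2}.
\]
The $y_i$ are at least one and nondecreasing, so the alternating split gives $y_A\le y_B\le yy_A$. Since $y_i\le2d_i/\ell$, we have $M\le C(N/\ell^{K-2})^{1/2}$. It thus suffices to prove $\EE\|\Hb(\cZ)\|_2\le C(M+\tau)$. By (\ref{ccr}),
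\[
\sum_j\Ab_j^\top\Ab_j=\Ib,\qquad\sum_j\Ab_j\Ab_j^\top=y_A\Ib,\qquad\sum_k\Bb_k^\top\Bb_k=\Ib,\qquad\sum_k\Bb_k\Bb_k^\top=y_B\Ib .
\]

\emph{Step 1: Wick expansion.} Let $q$ be even. By (\ref{H}),
\[
\tr\Hb(\cZ)^q=\sum\tr\Big(\prod_{s=1}^q\Zb_{j_sk_s}\Zb_{j_s'k_s'}^*\Big)\tr\Big(\prod_{s=1}^q\Ab_{j_s}^\top\Ab_{j_s'}\Big)\tr\Big(\prod_{s=1}^q\Bb_{k_s'}^\top\Bb_{k_s}\Big).
\]
Wick's formula writes the expectation of the first trace as a sum over permutations $\pi$ of $\{1,\dots,q\}$. The permutation $\pi$ pairs the $s$-th factor $\Zb$ with the $\pi(s)$-th factor $\Zb^*$. It forces $(j_s,k_s)=(j'_{\pi(s)},k'_{\pi(s)})$ and contributes $\tau^{\#\pi}n^{\#(\gamma\pi)}$. Here $\#$ counts cycles and $\gamma$ is the cyclic shift $s\mapsto s+1$.

Let $x_+$ be the number of $s$ with $\pi(s)>s$, and $x_-$ the number with $\pi(s)<s$. In the second trace, $\Ab_{j'_{\pi(s)}}$ stands to the left of its partner $\Ab_{j_s}^\top$ exactly when $\pi(s)<s$. In Lemma \ref{L:pair} such a pair contributes $y_A$, and every other pair contributes $1$. In the third trace, $\Bb_{k_s}$ stands to the left of its partner $\Bb^\top_{k'_{\pi(s)}}$ exactly when $\pi(s)>s$, and such a pair contributes $y_B$. Bounding each trace by dimension times norm, we obtain
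\begin{equation}\label{wick}
\EE\tr\Hb(\cZ)^q\le\Lambda\sum_\pi\tau^{\#\pi}n^{\#(\gamma\pi)}y_A^{x_-}y_B^{x_+},\qquad
\Lambda=\prod_{i\le K-2}\binom{d_i+\ell-1}\ell\le(ey)^{K\ell}.
\end{equation}

\emph{Step 2: inequalities for permutations.} For every $\pi$,
\begin{equation}\label{perm}
x_++x_-\le q,\qquad \max(x_+,x_-)\le q-\#\pi,\qquad x_+\le q+1-\#(\gamma\pi).
\end{equation}
The first is clear. For the second, the largest element of a cycle of $\pi$ is not counted in $x_+$, and the smallest is not counted in $x_-$. For the third, the largest element $s$ of a cycle of $\gamma\pi$ satisfies $\gamma\pi(s)\le s$. This means that $\pi(s)<s$ or $\pi(s)=q$. The latter holds for only one $s$, so $\#(\gamma\pi)-1\le q-x_+$.

\emph{Step 3: comparison with a Wishart matrix.} Put
\[
w=\max(1,M/\tau),\qquad g=\min(y_A,w),\qquad u=\frac{y_A}g\cdot\frac{y_B}w,\qquad v=\frac wg .
\]
Since $n\le\tau$ and $y_A\le y_B$, we have $w\le y_B$. So all the factors in the decompositions $y_A=g\cdot(y_A/g)$ and $y_B=g\cdot(y_B/w)\cdot v$ are at least one. By (\ref{perm}),
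\[
y_A^{x_-}y_B^{x_+}\le g^q\,u^{q-\#\pi}\,v^{q+1-\#(\gamma\pi)}.
\]
Let $\Wb$ be a standard complex Gaussian matrix of size $\lceil n/v\rceil\times\lceil\tau/u\rceil$. Inserting the last bound in (\ref{wick}), and using Wick's formula once more, gives
\[
\EE\tr\Hb(\cZ)^q\le\Lambda v(guv)^q\sum_\pi(\tau/u)^{\#\pi}(n/v)^{\#(\gamma\pi)}\le\Lambda v(guv)^q\,\EE\tr(\Wb\Wb^*)^q .
\]
An $a\times b$ standard Gaussian matrix has norm at most $C(\sqrt a+\sqrt b+x)$ with probability at least $1-2e^{-x^2}$ \citep[Theorem 4.4.5]{Ver}. Applying this to the real and imaginary parts and integrating yields $\EE\tr(\Wb\Wb^*)^q\le n\{C(n/v+\tau/u+q)\}^q$. As $q$ is even and $\Hb(\cZ)$ is Hermitian,
\begin{equation}\label{final}
\EE\|\Hb(\cZ)\|_2\le C(\Lambda nv)^{1/q}\,(gun+gv\tau+guvq).
\end{equation}

\emph{Step 4: the choice of $q$.} Let $q$ be the smallest even integer that is at least $\ell\log(ey)+\log n$. We have $y\le n$ and $v\le y_B\le n^{K-2}$, so $(\Lambda nv)^{1/q}\le e^K$. For the first two terms of (\ref{final}),
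\[
gun=ny_Ay_B/w\le M,\qquad gv\tau=w\tau\le M+\tau .
\]
For the third, note that $y_Ay_B/w\le M/n$ and $y_B\le(yy_Ay_B)^{1/2}\le M\sqrt y/n$. Thus
\[
guv=\max(y_B,\,y_Ay_B/w)\le M\sqrt y/n .
\]
Finally, $\log(ey)\le2\sqrt y$, $\log n+2\le2\sqrt n$ and $\ell y\le2n$. These give $q\sqrt y\le2\ell y+2n\le6n$, and so $guvq\le6M$. Hence (\ref{final}) is at most $C(M+\tau)$.
\end{proof}

\end{document}
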